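\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Npr}{N_{\mathrm{pr}}}
\newcommand{\Ndf}{N_{\mathrm{df}}}
\newcommand{\Npar}{N_{\mathrm{par}}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The Price of Deferred Uploads: Sharp Limits of Strongly Convex Mixture-of-Experts Tuning in Satellite-Terrestrial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the recently proposed EMS-FL, one satellite visits device clusters in turn to tune a mixture-of-experts model, and each expert update is uploaded one orbit after the download on which it is based. We determine how far methods with this timing can be improved. We assume frozen routing, local losses that are smooth and strongly convex in routing-weighted norms, unrestricted dimension, and free local computation. We count the asymptotic minimax number of orbits needed to reduce the error. For every routing matrix with a shared expert, every visiting order and every condition number, the best method with deferred uploads needs between two and three times as many orbits as the best method that uploads within the same contact. Neither constant can be improved. If each expert is shared equally by two clusters, the factor under the best visiting order is exactly $2+1/(\chi_{\mathrm c}-1)$, where $\chi_{\mathrm c}$ is the circular chromatic number of the sharing graph, and finding that order is NP-hard. If all clusters share all experts equally, the factor tends to $1+\sqrt3$ as the condition number and then the number of clusters grow. The lower bounds hold for all randomized first-order algorithms.
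\end{abstract}

\section{Introduction}
A mixture-of-experts (MoE) model activates few experts for each input, so a group of devices with specialized data needs only part of the model. A low-Earth-orbit satellite can connect many such groups, but only intermittently. Xu, Zhang, Liu and Cui \cite{ems} combine the two in EMS-FL. One satellite passes over $C$ device clusters in a fixed order. Each cluster downloads the model, trains its assigned experts for a whole orbit, and uploads them at its next contact. Their baseline instead downloads, trains and uploads within one contact. They give convergence upper bounds for both schemes, and argue that EMS-FL gains from a ratio $\gamma\in[1,C]$ that measures how concentrated the data of an expert are.

Upper bounds for two schemes leave open what either timing permits. We call the timing of EMS-FL \emph{deferred} and that of its baseline \emph{prompt}. Deferring gives a cluster more time to compute, but every update is an orbit old when it arrives. To isolate this second effect, we make local computation free. The prompt timing then includes every protocol that the satellite can support, and we ask by what factor it can beat the \emph{best} deferred method. A deferred method can imitate a prompt one by waiting, but this costs a factor $C+1$.

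Earlier work does not determine this factor. Lower bounds for distributed optimization with unlimited local computation \cite{as15}, for finite sums \cite{ws16}, and for delayed or graph-structured queries \cite{graph,ass20} are stated up to constants. Cyclic participation is analyzed for federated averaging in \cite{cho}, and momentum with delayed gradients in \cite{dream}. Exact optimal rates are known for one smooth strongly convex function \cite{dt22} and, among span-based methods, for its composite version \cite{proxitem}. The closest algorithmic results concern Peaceman--Rachford splitting. With condition number $\kappa$, it contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round of an always-connected server \cite{gb17,fedsplit}. Brice\~no-Arias and Rold\'an \cite{br26} improve its rate for two smooth strongly convex functions and show that their rate is tight for their method. Robust control gives procedures for designing linear algorithms \cite{ls20}, including algorithms with delays \cite{miller}. To our knowledge, the optimal rates of the two satellite timings have not been compared.

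We make this comparison for frozen routing and smooth strongly convex local losses in unrestricted dimension. Let $\Npr$ and $\Ndf$ be the minimax numbers of orbits per $e$-fold reduction of the error under the two timings. Let $\Npar$ be the corresponding number of rounds for an always-connected server. Our contributions in this setting are the following.

\begin{itemize}
\item \textbf{A Sharp Limit for Every Routing Matrix:} Provided some expert is shared, we give $\Npar$ in closed form and prove
\[
2\Npr\le\Ndf\le\Npr+\Npar\le3\Npr .
\]
The first inequality is a rescheduling argument. The main result is the other direction: no protocol for the satellite improves on the best deferred method by more than a factor of three, whatever the number of clusters.

\item \textbf{Visiting Order and Circular Coloring:} When each expert is used by two clusters, we find $\Npr$ and $\Ndf$ exactly for every order. With equal shares, the best order gives $\Ndf=(2-1/\chi_{\mathrm c})\Npar$. Every rational number in $(2,3]$ then occurs as $\Ndf/\Npr$, and optimizing the order is NP-hard. The link between periodic scheduling and circular coloring is classical \cite{bg89,gtz,yz05}. What we add is that it determines the minimax rate of an optimization problem.

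\item \textbf{Shared and Specialized Experts:} We find the exact deferred rate when all clusters share all experts equally. We also show that concentrating data changes $\Ndf$ by at most a factor of two, unless every expert has more than half of its data in one cluster.
\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:cert} describes the algorithm and the hard instances used in the proofs. Section \ref{sec:conv} states the results, Section \ref{sec:num} evaluates them on examples, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{System Model}\label{sec:model}
There are $C\ge2$ clusters, numbered in the order in which the satellite visits them. Each cluster acts as a single agent.

\subsection{Learning Model}
The trainable parameters are $M$ experts $x=(x_1,\dots,x_M)$ with $x_m\in\R^d$. Routing is frozen, and $p_{m,c}\ge0$ is the frequency with which cluster $c$ uses expert $m$. The \emph{routing matrix} $[p_{m,c}]$ has no zero row or column, and at least one expert is used by two or more clusters. The \emph{share} of cluster $c$ in expert $m$ is $\pi_{m,c}=p_{m,c}/\sum_{c'}p_{m,c'}$.

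The local loss $F_c$ depends only on the experts in $\mathcal M_c=\{m:p_{m,c}>0\}$. On these experts we use the inner product
\[
\ip xy_c=\sum_{m\in\mathcal M_c}p_{m,c}\ip{x_m}{y_m},
\]
and $\nabla F_c$ is the gradient in this inner product. The goal is the minimizer $x^\star$ of $F=\frac1C\sum_cF_c$.

\begin{assumption}[Smooth and Strongly Convex Losses]\label{ass}
Each $F_c$ is $\mu$-strongly convex and $L$-smooth in the norm $\|\cdot\|_c$, where $0<\mu<L$, and $\|\nabla F_c(0)\|_c\le1$.
\end{assumption}

For example, suppose that each sample activates a fixed set of experts and has a $\mu$-strongly convex, $L$-smooth loss in those experts. The curvature condition then holds with $p_{m,c}$ the fraction of samples of cluster $c$ that activate $m$. Assumption \ref{ass} allows any coupling among the experts of a cluster. We write
\[
\kappa=\frac L\mu,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad \theta_0=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
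\]
so that $\cosh\theta_0=1/\delta$. For each expert, define $\lambda_m$ and $\vartheta_m$ by
\begin{equation}\label{eq:vartheta}
\lambda_m=\min\Big\{\frac12,\,1-\max_c\pi_{m,c}\Big\},\qquad
\sinh\vartheta_m=\frac{\sinh\theta_0}{2\sqrt{\lambda_m(1-\lambda_m)}},
\end{equation}
with $\vartheta_m=\infty$ if $\lambda_m=0$. Put $\lambda=\max_m\lambda_m>0$ and $\vartheta=\min_m\vartheta_m$.

\subsection{Satellite-Ground Communication Model}
At contact $j\ge1$, the cluster $c\equiv j\pmod C$ starts \emph{job} $j$. A job consists of at most $H$ adaptive queries for the value and gradient of $F_c$. Each query may be any measurable function of a shared random seed, the earlier answers in that job, and all answers of the jobs numbered at most $\sigma(j)$. We consider three schedules.
\begin{itemize}
\item \textbf{Prompt:} $\sigma(j)=j-1$. A job is uploaded during the contact at which it starts.
\item \textbf{Deferred:} $\sigma(j)=j-C$. A job is uploaded at the next contact of its cluster, just before the next download. This is the timing of the expert updates in EMS-FL.
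\item \textbf{Parallel:} $\sigma(j)=C\lfloor(j-1)/C\rfloor$. This benchmark is an always-connected server that completes one round per orbit.
\end{itemize}
These formulas define $\sigma$ on all integers, with $j-C\le\sigma(j)<j$ and $\sigma(j+C)=\sigma(j)+C$.

An algorithm knows $\mu$, $L$ and the routing matrix. Its output $\hat x_T$ after $T$ orbits may use all jobs up to $TC$. Waiting one more orbit for the last deferred uploads would not affect the limits below. Define
\begin{equation}\label{eq:minimax}
\varepsilon_T=\inf_H\,\sup_d\,\inf_{\text{algorithm}}\,\sup_{F_1,\dots,F_C}\mathbb E\|\hat x_T-x^\star\|,\qquad
\theta^\star=\lim_{T\to\infty}\frac1T\ln\frac1{\varepsilon_T},\qquad N=\frac1{\theta^\star},
\end{equation}
where the losses satisfy Assumption \ref{ass}. Lemma \ref{lem:cert} shows that the limit exists. Reaching error $\epsilon$ thus takes $(N+o(1))\ln(1/\epsilon)$ orbits. The values of $N$ for the three schedules are $\Npr$, $\Ndf$ and $\Npar$.

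\begin{rem}[Scope]
Messages and memory are unrestricted, so the lower bounds cover every assignment of experts, overlapping or not. Work done between contacts can be postponed to the next prompt job, so combining the two timings gains nothing over the prompt one. The prompt upper bounds do require $H$ local steps to fit into a contact.
\end{rem}

\section{Certificates for Satellite-Assisted MoE Tuning}\label{sec:cert}
This section provides a tool for comparing schedules. It follows the Gram-matrix viewpoint of performance estimation \cite{dt14} and the use of matrix inequalities in algorithm design \cite{ls20,miller}.

\subsection{Fixed-Point Form}
The map $R_c=\mathrm{Id}-\frac2{L+\mu}\nabla F_c$ is $\delta$-Lipschitz in $\|\cdot\|_c$. Let $I=\{(m,c):p_{m,c}>0\}$. For a family $w=(w_{m,c})_{(m,c)\in I}$, put
\[
w_c=(w_{m,c})_{m\in\mathcal M_c},\qquad \bar w_m=\sum_c\pi_{m,c}w_{m,c},\qquad
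Q_c(w)=\|w_c\|_c^2-\delta^2\|\bar w\|_c^2 .
\]
With $w_c^\star=R_c(x^\star)$, the optimality condition reads $\bar w^\star=x^\star$. Jensen's inequality gives $\sum_cQ_c\succ0$.

We identify a quadratic form $A$ on $\R^I$ with its symmetric matrix. For a family $w$ of vectors with Gram matrix $G$, we write $A(w)=\ip AG=\operatorname{tr}(AG)$. Quantities attached to clusters are extended periodically, so that $Q_j=Q_c$ for $j\equiv c$.

\subsection{Rate Certificates and Hardness Certificates}
Fix a schedule and a number $\theta>0$. A \emph{rate certificate at $\theta$} consists of numbers $\tau_j>0$ and matrices $B_j\succ0$, $j\in\mathbb Z$, which are multiplied by $e^{2\theta}$ when $j$ increases by $C$, and which satisfy
\begin{equation}\label{eq:rate}
A_j:=B_j+\tau_jQ_j\succ0,\qquad
\Gamma_i:=\sum_{j\le i}A_j-\sum_{j:\,\sigma(j)\le i}B_j\succ0\qquad\text{for all }i,j.
\end{equation}
Algorithm \ref{alg} uses such a certificate to estimate $w^\star$. Each local step takes one gradient. The satellite merges two quadratic error bounds, in the spirit of quadratic averaging \cite{dfr}.

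\begin{algorithm}[t]
\caption{Federated Training from a Rate Certificate}\label{alg}
\KwIn{A rate certificate, local steps $H$, orbits $T$}
Set $z_i=0\in(\R^d)^I$ for $i\le0$\;
\For{$j=1,\dots,TC$}{
Cluster $c\equiv j$ downloads $z=z_{\sigma(j)}$ and sets $y\leftarrow z$\;
It repeats $H$ times: $y\leftarrow\arg\min_w\{B_j(w-z)+\tau_j\|w_c-R_c(\bar y)\|_c^2\}$\;
It uploads $y_j=y$\;
On receipt, the satellite sets $z_j=(\Gamma_{j-1}+A_j)^{-1}(\Gamma_{j-1}z_{j-1}+A_jy_j)$\;
}
\textbf{return} $\hat x_T=\bar z_{TC}$\;
\end{algorithm}

A \emph{hardness certificate at $\theta$} consists of nonzero matrices $G_j,K_j\succeq0$, $j\in\mathbb Z$, which are multiplied by $e^{-2\theta}$ when $j$ increases by $C$, and which satisfy
\begin{equation}\label{eq:hard}
G_{j+1}\preceq G_j,\qquad G_j\preceq K_j\preceq G_{\sigma(j)},\qquad \ip{Q_j}{K_j}\le0 .
\end{equation}
In the resulting instance, $G_j$ is the Gram matrix of the part of $w^\star$ that stays hidden from the satellite after upload $j$. The matrix $K_j$ describes the part hidden from job $j$.

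\begin{lemma}[Certificates]\label{lem:cert}
The following statements hold for each schedule and each $\theta>0$.
\begin{itemize}
\item[(a)] Given a rate certificate at $\theta$, Algorithm \ref{alg} satisfies $\|\hat x_T-x^\star\|\le a(1+a\varrho^H)^{CT}e^{-\theta T}$. The constants $a$ and $\varrho<1$ do not depend on $T$, $H$, $d$ or the losses.
\item[(b)] Given a hardness certificate at $\theta$, we have $\varepsilon_T\ge a'e^{-\theta T}$ for some $a'>0$ and all $T\ge1$.
\item[(c)] At least one of the two certificates exists.
\end{itemize}
Consequently the limit $\theta^\star\in[0,\infty]$ exists. There is a rate certificate at every $\theta\in(0,\theta^\star)$, and a hardness certificate at every $\theta>\theta^\star$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

In particular, every exponent below $\theta^\star$ is attained with a fixed number of local steps per job.

\section{Convergence Analysis}\label{sec:conv}
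All results in this section concern the model of Section \ref{sec:model} under Assumption \ref{ass}. We begin with arbitrary routing.

\begin{theorem}[Price of Deferred Uploads]\label{thm:main}
For every routing matrix, every visiting order and every $\kappa>1$,
\begin{equation}\label{eq:par}
\Npar=\frac1\vartheta=\Bigg(\arsinh\frac{\sqrt\kappa}{(\kappa-1)\sqrt{\lambda(1-\lambda)}}\Bigg)^{-1},
\end{equation}
and
\begin{equation}\label{eq:main}
\tfrac12\Npar\le\Npr\le\Npar,\qquad 2\Npr\le\Ndf\le\Npr+\Npar .
\end{equation}
In particular, $2\le\Ndf/\Npr\le3$ and $\Npar\le\Ndf\le2\Npar$.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

For intuition, follow information through $n$ hand-offs between clusters, of which $b$ go against the visiting order. This takes about $b$ prompt orbits, $n$ parallel rounds, or $n+b$ deferred orbits. When many clusters share an expert, such chains interfere and cannot be treated separately. The proof instead interpolates between the prompt and parallel rates by the three-lines theorem.

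\begin{rem}[The Ratio $\gamma$]\label{rem:gamma}
For clusters of equal size, the ratio $\gamma$ of \cite{ems} corresponds to $C$ times the share of the cluster that trains an expert. If the largest share of every expert is $\gamma/C<1$, then $\lambda=\min\{1/2,1-\gamma/C\}$. Hence $1/\theta_0\le\Ndf\le2/\theta_0$ throughout $1\le\gamma\le C/2$. Beyond this range, $\Ndf$ is of order $\sqrt{\kappa(1-\gamma/C)}$ as $\kappa\to\infty$. Routing statistics alone therefore do not give a speed-up proportional to $\gamma$. This is no contradiction with \cite[Theorem 1]{ems}, which treats nonconvex losses and assumes that local expert gradients are unbiased for a multiple of the global gradient.
\end{rem}

Next suppose that each expert is used by exactly two clusters. The \emph{sharing graph} has the clusters as vertices and the experts as edges. A \emph{cycle} $\mathcal W$ is a closed walk $c_0\to c_1\to\dots\to c_n=c_0$ with $n\ge2$ and $c_1,\dots,c_n$ distinct. Crossing one edge and returning counts as a cycle. Write $|\mathcal W|=n$, let $b(\mathcal W)$ count the steps with $c_r<c_{r-1}$, and let $\vartheta(\mathcal W)$ be the sum of $\vartheta_m$ over the steps.

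\begin{theorem}[Pairwise Shared Experts]\label{thm:graph}
If each expert is used by exactly two clusters, then
\[
\Npr=\max_{\mathcal W}\frac{b(\mathcal W)}{\vartheta(\mathcal W)},\qquad
\Ndf=\max_{\mathcal W}\frac{|\mathcal W|+b(\mathcal W)}{\vartheta(\mathcal W)} .
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

For two clusters and one expert, the optimal prompt contraction per orbit is $e^{-2\vartheta}$. This equals the rate of \cite[Theorem 3.4]{br26} for two functions with the same condition number. In that case their rate is optimal among all algorithms of our model.

The \emph{circular chromatic number} $\chi_{\mathrm c}$ of a graph is the least $r\ge2$ for which the vertices can be placed on a circle of circumference one, with adjacent vertices at distance at least $1/r$ \cite{vince}.

\begin{corollary}[Best and Worst Visiting Orders]\label{cor:chi}
Suppose that each expert is shared equally by exactly two clusters.
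\begin{itemize}
\item[(a)] The same visiting orders minimize $\Npr$ and $\Ndf$, and they give
\[
\Npr=\frac{1-1/\chi_{\mathrm c}}{\theta_0},\qquad \Ndf=\frac{2-1/\chi_{\mathrm c}}{\theta_0},\qquad \frac{\Ndf}{\Npr}=2+\frac1{\chi_{\mathrm c}-1}.
\]
The worst orders give these formulas with $\chi_{\mathrm c}$ replaced by the length of a longest cycle.
\item[(b)] Every rational number in $(2,3]$ occurs as $\Ndf/\Npr$. Hence the constants $2$ and $3$ in Theorem \ref{thm:main} are best possible.
\item[(c)] It is NP-hard to decide whether some order gives $\Ndf\le\frac53\Npar$, even if every cluster uses exactly four experts.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix D.\end{proof}

Finally, consider experts that every cluster uses equally, which is the case $\gamma=1$. Define $h(\theta)>0$ by
\[
\cosh h(\theta)=\frac{\sinh\theta}{C\sinh(\theta/C)}=\frac1C\sum_{r=0}^{C-1}\cosh\frac{(2r-C+1)\theta}C .
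\]
The last expression shows that $h$ increases continuously from $0$ to $\infty$.

\begin{theorem}[Uniformly Shared Experts]\label{thm:unif}
If $\pi_{m,c}=1/C$ for all $m,c$, then $1/\Npr$ is the root of $h(\theta)=\theta_0$, and $1/\Ndf$ is the root of $h(\theta)+\theta=\theta_0$. Consequently
\[
\lim_{\kappa\to\infty}\frac{\Ndf}{\Npr}=1+\sqrt{\frac3{1-C^{-2}}}.
\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\section{Numerical Examples}\label{sec:num}
Table \ref{tab} evaluates the formulas; we report no training experiments. In the ring and complete-graph rows, each edge is an equally shared expert. All rows but the last are exact for every $\kappa>1$.

\begin{table}[h]
\centering
\caption{Minimax numbers of orbits, relative to an always-connected server.}\label{tab}
\begin{tabular}{llccc}
\toprule
Sharing pattern & Visiting order & $\Npr/\Npar$ & $\Ndf/\Npar$ & $\Ndf/\Npr$\\
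\midrule
Two clusters, one expert & any & $1/2$ & $3/2$ & $3$\\
Ring of eight & odd, then even & $1/2$ & $3/2$ & $3$\\
Ring of eight & around the ring & $7/8$ & $15/8$ & $15/7$\\
Ring of five & best & $3/5$ & $8/5$ & $8/3$\\
Complete graph & any & $1-1/C$ & $2-1/C$ & $2+1/(C-1)$\\
Uniform ($\kappa\to\infty$, then $C\to\infty$) & any & $1/\sqrt3$ & $1+1/\sqrt3$ & $1+\sqrt3$\\
\bottomrule
\end{tabular}
\end{table}

When neighbors on a ring share experts, visiting them around the ring is the worst possible order. To illustrate Remark \ref{rem:gamma}, take $\kappa=10^4$. Then $\Npar\approx50$ for all $\gamma\le C/2$. It falls to about $30$ at $\gamma=0.9C$ and to about $10$ at $\gamma=0.99C$.

\section{Conclusion}\label{sec:concl}
For frozen routing, smooth strongly convex losses and free local computation, the upload timing of EMS-FL multiplies the asymptotic minimax number of orbits by a factor between two and three. The position within this range depends on how experts are shared. For equal pairwise sharing under the best order, it is set by the circular chromatic number. We have not determined whether the limit of three extends to nonconvex losses or a trainable gate, or how a fixed computation budget changes the comparison.

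\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cert}}
\emph{Part (a).} Fix a job and drop its index. Let $E(w)=\tau\|w_c\|_c^2$ and $E'(w)=\tau\delta^2\|\bar w\|_c^2$, so that $A=B+E-E'$. Since $A\succ0$, we have $E'\preceq\varrho^2(B+E)$ for some $\varrho<1$. By periodicity, this constant and those below can be chosen independently of $j$.

Consider two inputs of the local step, differing by $\Delta y$. Let $\Delta R$ and $\Delta w$ be the differences of their values $R_c(\bar y)$ and of their outputs. The optimality conditions give $(B+E)(\Delta w)=\tau\ip{\Delta w_c}{\Delta R}_c$. By Cauchy--Schwarz,
\[
(B+E)(\Delta w)\le\tau\|\Delta R\|_c^2\le E'(\Delta y)\le\varrho^2(B+E)(\Delta y).
\]
The local step is therefore a contraction. Its fixed point $y$ minimizes a nonnegative quadratic whose leading part is $B+E$. Hence
\[
(B+E)(w^\star-y)\le B(w^\star-z)+\tau\|w_c^\star-R_c(\bar y)\|_c^2\le B(w^\star-z)+E'(w^\star-y),
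\]
that is, $A(w^\star-y)\le B(w^\star-z)$. The forms $A$, $B$ and $B+E$ define norms that are equivalent uniformly in $d$. So the distance from $z$ to $y$ is at most a constant times $B(w^\star-z)^{1/2}$. After $H$ steps we obtain
\begin{equation}\label{eq:local}
A_j(w^\star-y_j)\le(1+a\varrho^H)^2B_j(w^\star-z_{\sigma(j)}).
\end{equation}

Define
\[
\Phi_i=\Gamma_i(w^\star-z_i)+\sum_{j:\,\sigma(j)\le i<j}B_j(w^\star-z_{\sigma(j)}).
\]
The point $z_i$ minimizes $\Gamma_{i-1}(w-z_{i-1})+A_i(w-y_i)$, so
\[
(\Gamma_{i-1}+A_i)(w^\star-z_i)\le\Gamma_{i-1}(w^\star-z_{i-1})+A_i(w^\star-y_i).
\]
Also $\Gamma_{i-1}+A_i=\Gamma_i+\sum_{j:\,\sigma(j)=i}B_j$. With \eqref{eq:local}, this gives $\Phi_i\le(1+a\varrho^H)^2\Phi_{i-1}$. Assumption \ref{ass} bounds $x^\star$, hence $w^\star$ and $\Phi_0$. Since $\Gamma_{TC}=e^{2\theta T}\Gamma_0\succ0$, part (a) follows.

\emph{Part (b).} We build a quadratic instance and then hide it by a random rotation and dead zones, following the method of \cite{ws16}. Put $n=TC$.

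\emph{Step 1: subspaces.} Let $\mathcal E=\mathcal V_{-C}\oplus\dots\oplus\mathcal V_n$ be an orthogonal sum of spaces of dimension $2|I|$. Choose $w\in\mathcal E^I$ whose component in $\mathcal V_i$ has Gram matrix $G_i-G_{i+1}$ for $i<n$, and $G_n$ for $i=n$. With $\mathcal H_i=\bigoplus_{i'<i}\mathcal V_{i'}$, the component of $w$ in $\mathcal H_i^\perp$ has Gram matrix $G_i$. Scale the certificate so that $\frac{L+\mu}2\|w_c\|_c\le1$ for all $c$. The scaling depends only on $G_{-C}$, and so not on $T$.

For $1\le j\le n$, the component of $w$ in $\mathcal H_j\ominus\mathcal H_{\sigma(j)}$ has Gram matrix $(G_{\sigma(j)}-K_j)+(K_j-G_j)$. This space has dimension at least $2|I|$, and families with equal Gram matrices differ by an orthogonal map. It therefore splits into two orthogonal parts that carry the two summands. We obtain a subspace $\mathcal K_j$ with
\[
\mathcal H_{\sigma(j)}\subseteq\mathcal K_j\subseteq\mathcal H_j,
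\]
such that the component of $w$ in $\mathcal K_j^\perp$ has Gram matrix $K_j$. Set $\mathcal K_j=\mathcal E$ for $j>n$. Since $\sigma(j+C)\ge j$, we have $\mathcal K_j\subseteq\mathcal K_{j+C}$.

The component of $\bar w$ in $\mathcal H_n^\perp$ has norm $\Delta=a'e^{-\theta T}$, where $(a')^2$ is the value of the form $\sum_m\bar w_m^2$ on $G_0$. Here $a'>0$. Indeed, all $G_j$ and $K_j$ lie between positive multiples of $G_0$. If $a'=0$, then $\ip{Q_c}{K_c}\le0$ would force the diagonal entries $(m,c)$ of $K_c$ to vanish, and we would get $G_0=0$.

\emph{Step 2: losses.} For $1\le j\le n$, the component of $w$ in $\mathcal S_j=\mathcal K_{j+C}\ominus\mathcal K_j$ has a positive multiple of $K_j$ as its Gram matrix. It thus satisfies $\|w_c\|_c\le\delta\|\bar w\|_c$ for $c\equiv j$. A scaled reflection of $\mathcal S_j^{\mathcal M_c}$, of norm at most $\delta$, maps this component of $\bar w$ to that of $w_c$. Choose a $\ip\cdot\cdot_c$-orthonormal eigenbasis for each such map with $j\equiv c$, and denote the eigenpairs by $(v,\nu_v)$. Then
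\begin{equation}\label{eq:interp}
w_c=g_c+\sum_v\nu_v\ip v{\bar w}_c\,v,\qquad|\nu_v|\le\delta,
\end{equation}
where $g_c$ is the component of $w_c$ in $\mathcal K_c$. There are at most $n_0=M\dim\mathcal E$ terms.

Let $U:\mathcal E\to\R^d$ be a uniformly random isometric embedding, applied to each expert. For $0<\epsilon<1$ and $r(x)=(1+\|x\|_c^2)^{1/2}$, define
\[
\psi_c(x)=\ip{Ug_c}x_c+\frac1{1+4\epsilon n_0}\sum_v\frac{\nu_v}2\big(|\ip{Uv}x_c|-\epsilon r(x)\big)_+^2,\qquad
F_c(x)=\frac{L+\mu}2\Big(\frac12\|x\|_c^2-\psi_c(x)\Big).
\]
We have $\|\nabla r\|_c\le1$ and $\|\nabla^2r\|\le1/r$. Where a term $\frac12(\cdot)_+^2$ is positive, its Hessian therefore differs from the projection onto $Uv$ by at most $2\epsilon+\epsilon^2+\epsilon\le4\epsilon$. So the locally Lipschitz map $R_c=\nabla\psi_c$ has derivative of norm at most $\delta$ almost everywhere. Also $\nabla\psi_c(0)=Ug_c$. Thus Assumption \ref{ass} holds.

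By \eqref{eq:interp}, $R_c(U\bar w)=Uw_c+O(\epsilon)$. Hence $\nabla F(U\bar w)=O(\epsilon)$, and strong convexity gives $x^\star=U\bar w+O(\epsilon)$. These constants do not depend on $d$ or $U$.

\emph{Step 3: arbitrary algorithms.} Consider a virtual run in which job $j$ is answered after deleting from $\psi_c$ the terms that come from $\mathcal S_{j'}$ with $j'\ge j$. The remaining vectors have components in $\mathcal K_j$, and $\mathcal K_i\subseteq\mathcal K_j$ for $1\le i\le\sigma(j)$. By induction, all queries and answers of job $j$ are functions of the seed and of $U|_{\mathcal K_j}$.

Given these data, $U$ maps a unit vector of $\mathcal K_j^\perp$ to a uniform unit vector in a space of dimension at least $d-\dim\mathcal E$. For a query $x$ and a deleted $v$, Cauchy--Schwarz therefore bounds the conditional mean of $|\ip{Uv}x_c|$ by $\|x\|_c/\sqrt{d-\dim\mathcal E}$. Apply Markov's inequality and a union bound over at most $nHn_0$ pairs. With probability $1-o(1)$ as $d\to\infty$, uniformly over algorithms, each deleted term vanishes near the corresponding query. The real and virtual runs then coincide.

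The virtual output $\hat x$ depends only on the seed and on $U|_{\mathcal H_n}$. Let $v$ be the normalized component of $\bar w$ in $\mathcal H_n^\perp$. The same argument gives $|\ip{Uv}{\hat x}|\le\epsilon\|\hat x\|$ with probability $1-o(1)$. In that case
\[
\Delta=\ip{Uv}{U\bar w}\le(1+\epsilon)\|\hat x-U\bar w\|+\epsilon\|\bar w\| .
\]
Averaging over $U$ gives a fixed instance with expected error at least $(1-o(1))(\Delta-O(\epsilon))$. Letting $d\to\infty$ and then $\epsilon\to0$, for each $H$, proves $\varepsilon_T\ge\Delta$.

\emph{Part (c).} Suppose $Z_{i+C}=e^{-2\theta}Z_i$, $G_j=\sum_{i\ge j}Z_i$ and $A_{j+C}=e^{2\theta}A_j$. Then
\begin{equation}\label{eq:parts}
\sum_{i=1}^C\Big\langle Z_i,\sum_{j\le i}A_j\Big\rangle=\sum_{j=1}^C\ip{G_j}{A_j},
\end{equation}
because both sides sum $\ip{Z_i}{A_j}$ over the pairs $j\le i$ modulo a simultaneous shift by $C$. The same identity holds with $\sigma(j)\le i$ on the left and $G_{\sigma(j)}$ on the right.

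The tuple $(\tau_j,B_j,A_j,\Gamma_j)_{j=1}^C$ depends linearly on $(\tau_j,B_j)_{j=1}^C$. If there is no rate certificate, the range of this map misses the open cone of positive definite tuples. Separation gives a nonzero positive semidefinite tuple $(s_j,Y_j,X_j,Z_j)_{j=1}^C$ orthogonal to the range. Define $G_j$ from $Z$ as above. By \eqref{eq:parts}, the coefficients of $B_j$ and $\tau_j$ give
\[
X_j+Y_j+G_j-G_{\sigma(j)}=0,\qquad s_j+\ip{Q_j}{G_j+X_j}=0 .
\]
If all $Z_j$ vanished, the whole tuple would vanish. Hence $G_j$ and $K_j=G_j+X_j$ extend to a hardness certificate.

Finally, let $\theta$ exceed the lower limit of $T^{-1}\ln(1/\varepsilon_T)$, which is nonnegative because $\varepsilon_T$ is bounded. By (a) with $H\to\infty$, there is no rate certificate at $\theta$. By (c) and (b), the upper limit is then at most $\theta$. So the limit exists, and the last assertion follows from (a)--(c). \hfill$\square$

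\subsection{Two Auxiliary Lemmas}
The first lemma adapts the reflected variables of Peaceman--Rachford splitting to unequal shares.

\begin{lemma}\label{lem:wave}
For each expert $m$ there are linear forms $\xi_{m,c},\eta_{m,c}$ in $(w_{m,c'})_{c'}$ such that $w\mapsto\xi$ is invertible and
\[
p_{m,c}(w_{m,c}^2-\delta^2\bar w_m^2)=\xi_{m,c}^2-\eta_{m,c}^2,\qquad
\sum_c\eta_{m,c}^2\le e^{-2\vartheta_m}\sum_c\xi_{m,c}^2 .
\]
If exactly two clusters $c,c'$ use $m$, then $\eta_{m,c}=e^{-\vartheta_m}\xi_{m,c'}$. If all its shares are $1/C$, then $\eta_m=e^{-\theta_0}J\xi_m$, where $J=\frac2C\mathbf 1\mathbf 1^T-\mathrm{Id}$.
\end{lemma}

\begin{proof}
If only one cluster uses the expert, take $\eta=0$. Otherwise drop the index $m$, including on $\lambda_m$ and $\vartheta_m$, and scale so that $p_c=\pi_c$. Put $t=\tanh\theta_0=\sqrt{1-\delta^2}$, $\rho=e^{-\vartheta}$, $x=\bar w$ and $y_c=w_c-x$. Then $\sum_c\pi_cy_c=0$, and the form of cluster $c$ is $\pi_c(t^2x^2+2xy_c+y_c^2)$. Let
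\[
\Pi(x,y)=\lambda(t^2x^2+2xy+y^2),\qquad
\Pi'(x,y)=(1-\lambda)t^2x^2-2\lambda xy+\frac{\lambda^2}{1-\lambda}y^2 .
\]
The form $e^s\Pi+e^{-s}\Pi'$ has positive diagonal and determinant $t^2\lambda/(1-\lambda)-4\delta^2\lambda^2\sinh^2s$. By \eqref{eq:vartheta}, it is the square of a linear form at $s=\pm\vartheta$. Solving these two relations gives linear forms $\alpha,\beta$ with
\[
\Pi=\alpha^2-\rho^2\beta^2,\qquad \Pi'=\beta^2-\rho^2\alpha^2 .
\]
They are independent because $\Pi+\Pi'\succ0$. For $\lambda=1/2$, they are a common multiple of $tx+y$ and $tx-y$. Let $\Omega=\alpha^2-\beta^2=(\Pi-\Pi')/(1+\rho^2)$, which is convex in $y$ since $\lambda\le1/2$.

For each cluster with $0<\pi_c\le1/2$, set
\[
\omega_c=\pi_c/\lambda,\qquad \xi_c=\sqrt{\omega_c}\,\alpha(x,y_c),\qquad \eta_c=\rho\sqrt{\omega_c}\,\beta(x,y_c).
\]
If no share exceeds $1/2$, then $\lambda=1/2$ and $\Omega$ is a multiple of $xy$. Thus $\sum\xi_c^2-\rho^{-2}\sum\eta_c^2=\sum\omega_c\Omega(x,y_c)=0$.

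Otherwise one cluster $c^*$ has share $1-\lambda$, and the other weights $\omega_c$ sum to one. With $\tilde y=\sum_{c\ne c^*}\omega_cy_c$, the form of $c^*$ is $\Pi'(x,\tilde y)$. Set $\xi_{c^*}=\beta(x,\tilde y)$ and $\eta_{c^*}=\rho\,\alpha(x,\tilde y)$. Jensen's inequality gives
\[
\sum_c\xi_c^2-\rho^{-2}\sum_c\eta_c^2=\sum_{c\ne c^*}\omega_c\Omega(x,y_c)-\Omega(x,\tilde y)\ge0 .
\]
The two special cases can be read from these formulas. Finally, $\xi=0$ implies $\sum_cQ_c(w)\le0$ and hence $w=0$.
\end{proof}

Write $P_c^+=\sum_m\xi_{m,c}^2$ and $P_c^-=\sum_m\eta_{m,c}^2$. Then $Q_c=P_c^+-P_c^-$, and $\eta=S\xi$ for a matrix with $\|S\|\le e^{-\vartheta}$. From now on, $\ell=0$ refers to the prompt schedule and $\ell=1$ to the deferred one. A \emph{window} $W$ is a set of $C$ consecutive integers. Given $\tau_j>0$, let $D_W$ be the diagonal matrix that multiplies coordinate $(m,c)$ by $\sqrt{\tau_j}$, where $j\in W$ and $j\equiv c$.

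\begin{lemma}\label{lem:window}
Let $\theta>0$ and $\tau_{j+C}=e^{2\theta}\tau_j>0$. Suppose that every window satisfies
\begin{equation}\label{eq:window}
\sum_{j\in W}\tau_j(P_j^+-e^{2\ell\theta}P_j^-)\succ0,\qquad\text{or equivalently}\qquad\|D_WSD_W^{-1}\|<e^{-\ell\theta}.
\end{equation}
Then schedule $\ell$ has $\theta^\star\ge\theta$. For $\ell=0$, such $\tau_j$ exist at every $\theta\in(0,\theta^\star)$.
\end{lemma}

\begin{proof}
Put $Q_j'=P_j^+-e^{2\ell\theta}P_j^-$, and suppose that there is a hardness certificate at $\theta$. If $\ell=0$, then $K_{j+1}\preceq G_j\preceq K_j$, so we may replace $G_j$ by $K_j$. For both schedules we then have $G_j\preceq K_j\preceq e^{2\ell\theta}G_j$, and so $\ip{Q_j'}{G_j}\le\ip{Q_j}{K_j}\le0$.

Apply \eqref{eq:parts} with $A_j=\tau_jQ_j'$ and $Z_i=G_i-G_{i+1}$. Its right side is nonpositive. Its left side is positive, since each inner sum splits into windows and some $Z_i\succeq0$ is nonzero. So no hardness certificate exists, and Lemma \ref{lem:cert} gives $\theta^\star\ge\theta$.

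Conversely, a rate certificate satisfies
\[
\frac1{1-e^{-2\theta}}\sum_{j=i-C+1}^i\tau_jQ_j=\sum_{j\le i}\tau_jQ_j=\Gamma_i+\sum_{j:\,\sigma(j)\le i<j}B_j\succ0 .\qedhere
\]
\end{proof}

We also use the following operation. Given a family of vectors with Gram matrix $G$, multiply one direction by $s>0$ and fix its orthogonal complement. The new Gram matrix lies between $G$ and $s^2G$. We call this \emph{rescaling} that direction by $s$.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: $\Npar=1/\vartheta$.} A parallel hardness certificate at $\theta$ has $e^{-2\theta}G_0\preceq K_c\preceq G_0$ for $1\le c\le C$. Hence
\[
0\ge\sum_c\ip{Q_c}{K_c}\ge(e^{-2\theta}-e^{-2\vartheta})\Big\langle\sum_cP_c^+,G_0\Big\rangle .
\]
The last inner product is positive, so $\theta\ge\vartheta$. Thus $\theta^\star\ge\vartheta$.

For the converse, take an expert with $\vartheta_m=\vartheta$ and set all other coordinates to zero. In the notation of the proof of Lemma \ref{lem:wave}, we choose vectors $x,y_c$ for which $\xi_c\perp\eta_c$ and $\|\eta_c\|=\rho\|\xi_c\|>0$.
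\begin{itemize}
\item If a share exceeds $1/2$, let $y_c=\tilde y$ for $c\ne c^*$. Choose $x,\tilde y$ so that $\alpha(x,\tilde y)$ and $\beta(x,\tilde y)$ are orthonormal.
\item Otherwise there is a closed planar polygon, possibly degenerate, with side lengths $\pi_c$. Let $y_c$ be its unit side directions, and let $tx$ be a unit normal to its plane.
\end{itemize}
Let $G_0$ be the Gram matrix of $w_c=x+y_c$, and put $G_1=\dots=G_C=\rho^2G_0$. Obtain $K_c$ from $G_0$ by rescaling the direction $\xi_c$ by $\rho$. If $c$ does not use the expert, take $K_c=G_0$. Then $\ip{Q_c}{K_c}=0$, and we have a hardness certificate at $\vartheta$. Since $\sinh\theta_0=2\sqrt\kappa/(\kappa-1)$, this proves \eqref{eq:par}.

\emph{Step 2: $\Npr\le\Npar$ and $2\Npr\le\Ndf$.} A prompt job sees everything that the corresponding parallel job sees, which gives the first inequality. For the second, write $(k,c)$ for the deferred job of cluster $c$ in orbit $k$. It sees the jobs $(k-1,c')$ with $c'\le c$, and all jobs of earlier orbits. In prompt orbit $k$, let cluster $c$ run $(2k-1,c)$ and then $(2k,c)$. All required answers are available at those times. Thus $T$ prompt orbits with budget $2H$ reproduce $2T$ deferred orbits with budget $H$.

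\emph{Step 3: $\Npar\le2\Npr$.} Take $0<\theta<1/\Npr$ and the numbers $\tau_j$ of Lemma \ref{lem:window}. Fix an expert with $\vartheta_m=\vartheta$, and write its shares as $\pi_j$. Define
\[
U_i=\sum_{j=i-C+1}^i\pi_j\tau_j,\qquad V_i=\sum_{j=i-C+1}^i\pi_j/\tau_j .
\]
Test \eqref{eq:window} with $w_{m,j}=1/\tau_j$ and all other experts zero. This gives $V_i-\delta^2U_iV_i^2>0$, so $\delta^2U_iV_i<1$.

Define $a_i\ge0$ by $e^{4a_i}=U_iV_{i-1}/(U_{i-1}V_i)$. Then $\sum_{i=1}^Ca_i=\theta$, and the arithmetic-geometric mean inequality yields
\begin{align*}
4\pi_i^2\sinh^2\theta&=(U_i-U_{i-1})(V_{i-1}-V_i)\le\big(\sqrt{U_iV_{i-1}}-\sqrt{U_{i-1}V_i}\big)^2\\
&=4\sqrt{U_iV_iU_{i-1}V_{i-1}}\,\sinh^2a_i\le4\delta^{-2}\sinh^2a_i .
\end{align*}
So $\theta\ge\sum_cg(\pi_c)$, where $g(s)=\arsinh(\delta s\sinh\theta)$ is concave on $s\ge0$ and $g(0)=0$. If a share exceeds $1/2$, apply subadditivity to the other shares. Otherwise use $g(\pi_c)\ge2\pi_cg(1/2)$. In both cases $\theta\ge g(1-\lambda)+g(\lambda)$.

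Write $g(1-\lambda)=u+v$ and $g(\lambda)=u-v$, so that $0<u\le\theta/2$. Adding and subtracting their hyperbolic sines gives
\[
2\sinh u\cosh v=\delta\sinh\theta,\qquad 2\cosh u\sinh v=(1-2\lambda)\delta\sinh\theta .
\]
Therefore
\[
1=\cosh^2v-\sinh^2v=\delta^2\sinh^2\theta\Big(\frac1{\sinh^22u}+\frac{\lambda(1-\lambda)}{\cosh^2u}\Big)
\ge\delta^2\Big(1+4\lambda(1-\lambda)\sinh^2\frac\theta2\Big).
\]
By \eqref{eq:vartheta}, this says $\theta\le2\vartheta$. Letting $\theta\uparrow1/\Npr$ proves the claim.

\emph{Step 4: $\Ndf\le\Npr+\Npar$.} Take $0<\theta_1<1/\Npr$ and the numbers $\tau_j$ of Lemma \ref{lem:window} at $\theta_1$. For each window, the function $\zeta\mapsto D_W^\zeta SD_W^{-\zeta}$ is analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Imaginary powers of $D_W$ are unitary. The three-lines theorem therefore gives, for $0<s<1$,
\[
\|D_W^sSD_W^{-s}\|\le\|S\|^{1-s}\,\|D_WSD_W^{-1}\|^s<e^{-(1-s)\vartheta}.
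\]
Choose $s=\vartheta/(\theta_1+\vartheta)$ and put $\theta=s\theta_1=(1-s)\vartheta$. The numbers $\tau_j^s$ grow by $e^{2\theta}$ per orbit and satisfy \eqref{eq:window} with $\ell=1$. Hence $\Ndf\le1/\theta=1/\theta_1+1/\vartheta$. Letting $\theta_1\uparrow1/\Npr$ completes the proof. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:graph} and Corollary \ref{cor:chi}}
By Lemma \ref{lem:wave},
\[
Q_c=\sum_{m\in\mathcal M_c}\big(\xi_{m,c}^2-e^{-2\vartheta_m}\xi_{m,c'}^2\big),
\]
where $c'$ is the other user of $m$. Let $[c'<c]$ be one if $c'<c$ and zero otherwise. Set
\[
\theta_\ell^\circ=\min_{\mathcal W}\frac{\vartheta(\mathcal W)}{\ell|\mathcal W|+b(\mathcal W)} .
\]
We show that schedule $\ell$ has $\theta^\star=\theta_\ell^\circ$.

Let $0<\theta<\theta_\ell^\circ$. Give a step $c\to c'$ along $m$ the length $\vartheta_m-\theta(\ell+[c'<c])$. Every cycle has positive length, and this stays true if all lengths are lowered slightly. Shortest-path potentials therefore give numbers $\phi_c$ with
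\[
\phi_{c'}-\phi_c<\vartheta_m-\theta(\ell+[c'<c])
\]
for every step. Put $\tau_{kC+c}=e^{2\phi_c+2k\theta}$. If $j=kC+c$ and $j'=k'C+c'$ lie in one window, then $k'-k\le[c'<c]$. The form in \eqref{eq:window} is diagonal in $\xi$, and its coefficient of $\xi_{m,c}^2$ is $\tau_j-e^{2\ell\theta-2\vartheta_m}\tau_{j'}>0$. Lemma \ref{lem:window} gives $\theta^\star\ge\theta$.

Now let $\theta=\theta_\ell^\circ$. Take a minimizing cycle whose step $r$ goes from $c_{r-1}$ to $c_r$ along $m_r$, with indices modulo $n$. Its total length is zero, so there are numbers $g_r>0$ with
\[
g_{r+1}=g_r\exp\big(2\theta(\ell+[c_r<c_{r-1}])-2\vartheta_{m_r}\big).
\]
The coordinates $\zeta_r=\xi_{m_r,c_{r-1}}$ are distinct. Let $G_i$ be diagonal in $\xi$, with entry $g_re^{-2\theta\lfloor(i-c_{r-1})/C\rfloor}$ at $\zeta_r$ and zero elsewhere. For $j\equiv c_r$, obtain $K_j$ from $G_j$ by multiplying the entry at $\zeta_r$ by $e^{2\ell\theta}$. For all other $j$, put $K_j=G_j$.

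The order relations in \eqref{eq:hard} hold. Among the chosen coordinates, $Q_{c_r}$ involves only $\zeta_{r+1}$ and $\zeta_r$, and the recursion for $g_r$ says exactly that $\ip{Q_{c_r}}{K_{c_r}}=0$. The forms of the other clusters involve none of these coordinates. This is a hardness certificate, and Theorem \ref{thm:graph} follows.

For the corollary, all $\vartheta_m$ equal $\theta_0$. Thus $\Npr=b^\star/\theta_0$ and $\Ndf=(1+b^\star)/\theta_0$, where $b^\star=\max_{\mathcal W}b(\mathcal W)/|\mathcal W|\in[1/2,1)$. We recall the argument of \cite{gtz} for minimizing $b^\star$. By shortest-path potentials, an order has $b^\star\le1-1/r$ if and only if some real numbers $\phi_c$ satisfy
\[
1/r\le\phi_{c'}-\phi_c\le1-1/r\qquad\text{for all adjacent }c<c'.
\]
Reducing such numbers modulo one gives a circular coloring with separation $1/r$. Conversely, sorting the clusters by their positions in such a coloring gives an order with these inequalities. Hence the minimum of $b^\star$ is $1-1/\chi_{\mathrm c}$. Every cycle has $b(\mathcal W)\le|\mathcal W|-1$, with equality for a suitable order. This identifies the maximum of $b^\star$ and proves (a).

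Every rational number at least $2$ is the circular chromatic number of a graph without isolated vertices \cite{vince}, which gives (b). By (a), an order with $\Ndf\le\frac53\Npar$ exists exactly when $\chi_{\mathrm c}\le3$. The ordinary chromatic number is $\lceil\chi_{\mathrm c}\rceil$ \cite{vince}, and $3$-colorability of $4$-regular graphs is NP-complete \cite{dailey}. This proves (c). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:unif}}
On each expert, $S=e^{-\theta_0}J$. Write $h=h(\theta)$ and take $\tau_j=e^{2\theta j/C}$. For every window, $D_WJD_W^{-1}=2ab^T-\mathrm{Id}$ with
\[
\ip ab=1,\qquad\|a\|^2\|b\|^2=\frac1{C^2}\sum_{j\in W}\tau_j\sum_{j\in W}\tau_j^{-1}=\cosh^2h .
\]
On the plane spanned by $a$ and $b$, this matrix has determinant $-1$ and squared Frobenius norm $4\cosh^2h-2=2\cosh2h$. Its singular values there are thus $e^{\pm h}$. On the orthogonal complement it is $-\mathrm{Id}$. So \eqref{eq:window} holds whenever $h(\theta)+\ell\theta<\theta_0$, and then $\theta^\star\ge\theta$.

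Now suppose that $h(\theta)+\ell\theta=\theta_0$. For $0\le r<C$, put $u_r=e^{(2r-C+1)\theta/C}/\cosh h$. The averages of $u_r$ and $1/u_r$ are $1$ and $\cosh^2h$. In the $\xi$-coordinates of one expert, define
\[
(v_i)_c=\tanh h+u_{(i-c)\bmod C}-1,\qquad G_j=\sum_{i\ge j}e^{-2\theta i/C}v_iv_i^T .
\]
The matrices $G_j$ decrease, and $G_{j+C}=e^{-2\theta}G_j$.

Fix $c\equiv j$. Up to a positive factor, the Gram matrix of $\xi_c$ and $(J\xi)_c$ under $G_j$ is the second-moment matrix of $\tanh h+Y$ and $\tanh h-Y$. Here $Y=u_r-1$ with probability $1/(Cu_r\cosh^2h)$. Under this law $\mathbb Eu_r=\mathbb Eu_r^2=1/\cosh^2h$, so $\mathbb EY=-\tanh^2h$ and $\mathbb EY^2=\tanh^2h$. It follows that
\[
\xi_c\perp\eta_c,\qquad
\frac{\|\xi_c\|^2}{\|\eta_c\|^2}=e^{2\theta_0}\,\frac{1-\tanh h}{1+\tanh h}=e^{2\ell\theta}.
\]
Obtain $K_j$ from $G_j$ by rescaling the direction $\eta_c$ by $e^{\ell\theta}$. Then $G_j\preceq K_j\preceq e^{2\ell\theta}G_j\preceq G_{\sigma(j)}$ and $\ip{Q_j}{K_j}=0$. This hardness certificate gives $\theta^\star\le\theta$.

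As $\kappa\to\infty$, both roots tend to zero, and $h(\theta)\sim\theta\sqrt{(1-C^{-2})/3}$. The stated limit follows. \hfill$\square$

\end{document}
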